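# A Short Proof of the Online Boosting Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lin and Lu (2012) showed that an online weak learner with advantage $2\gamma$ on smooth weightings can be boosted to error rate $\mathcal{O}(\delta)$, using $\mathcal{O}(1/(\delta\gamma^2))$ copies of it, once the stream has length $\Omega(1/(\delta\gamma^2))$. We prove this theorem in one paragraph, under the same assumption and in the same framework. A single copy, trained only on its own mistakes, makes $\mathcal{O}(1/\gamma^2)$ mistakes in total. We also give a second short proof, in which no copy receives a weight that depends on its own current prediction. It uses a plain majority vote of $\mathcal{O}(\log(2/\delta)/\gamma^2)$ copies. Neither proof needs a regret bound, a batch boosting theorem, or a concentration inequality.

## 1. Introduction

Boosting turns a learner that is slightly better than guessing into an accurate one. Since Schapire (1990), its basic device has been to reweight the data so that the current predictor has no advantage left, which forces the weak learner to supply something new.

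Online learning has a similar device. The Perceptron (Rosenblatt, 1962; Novikoff, 1962) and the conservative algorithms of Littlestone (1988) update only when they err. A standard analysis of the Perceptron applies the regret bound of gradient descent to the mistaken examples alone (see Shalev-Shwartz, 2012).

Chen et al. (2012) brought the two subjects together by formulating an online weak learning assumption and proving a boosting theorem from it. Their proof adapts the analysis of SmoothBoost (Servedio, 2003) and then runs a further online algorithm to decide which weak learners should vote. Beygelzimer et al. (2015) and Brukhim et al. (2020) gave other ensemble constructions under related assumptions. The work closest to ours is that of Noarov & Roth (2026). They boost with a single learner, by arguing that a large error would make the mistake weights a smooth weighting on which no weak hypothesis has much advantage. Their learner must satisfy a second-order regret bound, which the assumption of Chen et al. does not provide.

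We observe that the classical mistake-driven update lets this kind of argument run directly on the assumption of Chen et al. The weak learner is promised a positive advantage whenever its total weight is large. It has no positive advantage on its own mistakes, so these must be few. The resulting proof, in Section 4.1, gives their main theorem with one copy of the weak learner and with error rate below $\delta$.

That proof lets a weight depend on the current prediction of the learner receiving it. The assumption permits this, but later models with randomized weak learners do not. In Section 4.2 we therefore give an independent proof in which each copy is weighted by the votes of all the *other* copies. To our knowledge, this weighting is new in online boosting. It is not needed for the main theorem.

## 2. The Online Boosting Framework

We use the framework of Chen et al. (2012, Section 2). Examples $(x_1,y_1),\ldots,(x_T,y_T)$ arrive in order, with $y_t\in\{-1,1\}$. The booster keeps $N$ copies of a weak learner WL. At the start of step $t$, copy $i$ holds a hypothesis $h_t^{(i)}$ with values in $[-1,1]$. The booster sees $x_t$ and predicts a label $H_t(x_t)$ by a vote of these hypotheses. It then learns $y_t$, chooses weights $w_t^{(i)}$, and updates
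$$h_{t+1}^{(i)}\leftarrow \mathrm{WL}\big(h_t^{(i)},(x_t,y_t),w_t^{(i)}\big).$$
Its error rate is $\frac1T|\{t: H_t(x_t)\ne y_t\}|$.

The order of events matters: $h_t^{(i)}$ is fixed before $w_t^{(i)}$ is chosen. The algorithm of Chen et al. needs this order too, since it votes with $h_t^{(i)}$ before seeing $y_t$ and computes its weights from $y_t$.

Throughout, $0<\gamma\le 1/2$ and $0<\delta\le1$. We write $|w|=\sum_{t=1}^T w_t$, and $\mathrm{sign}(0)$ may be either label.

## 3. Online Weak Learners

The *advantage* of a learner run with weights $w_1,\ldots,w_T$ is $\frac{1}{|w|}\sum_t w_ty_th_t(x_t)$. For a constant $c>0$, consider the condition
$$|w|\ge c/\gamma^2\quad\text{and}\quad w_1,\ldots,w_T\in[0,1].\tag{1}$$

**Assumption 1** (Chen et al., 2012). *Whenever* WL *is run on a sequence of examples and weights satisfying (1), its advantage is at least $2\gamma$.*

We apply the assumption only to weightings of the stream that is actually presented, so it may be restricted to any class of admissible streams. It has no failure probability. If WL uses random bits, we regard them as fixed. Learners that can fail are discussed at the end of Section 4.2.

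For completeness we recall the motivating example of Chen et al., which we use only for Corollary 1. Let the $x_t$ and the hypotheses lie in the Euclidean unit ball, with $h(x)=\langle h,x\rangle$. Following Zinkevich (2003), start from $h_1=0$ and let $h_{t+1}$ be the projection of $h_t+\gamma w_ty_tx_t$ onto the ball. For every $h$ in the ball and $w_t\in[0,1]$,
$$\|h_{t+1}-h\|^2\le\|h_t-h\|^2-2\gamma w_ty_t\langle h-h_t,x_t\rangle+\gamma^2w_t .$$
Summing over $t$ gives
$$\sum_t w_ty_t\langle h-h_t,x_t\rangle\le\frac1{2\gamma}+\frac{\gamma|w|}2,$$
which is at most $\gamma|w|$ when $|w|\ge1/\gamma^2$. The learner's advantage is then at least that of $h$ minus $\gamma$. This proves the following.

**Lemma 1** (Chen et al., 2012). *Let $c\ge1$. If every weighting satisfying (1) admits a fixed linear hypothesis with advantage at least $3\gamma$, then this learner satisfies Assumption 1.*

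## 4. Our Online Boosting Algorithms

### 4.1. One Weak Learner

The first algorithm has no parameters.

**Algorithm 1** Mistake-Driven Boosting
> **Input:** a stream of examples, one copy of WL with initial hypothesis $h_1$
>
> **for** $t=1$ **to** $T$ **do**
> 1. Predict $H_t(x_t)=\mathrm{sign}(h_t(x_t))$ and receive $y_t$.
> 2. Set $w_t=1$ if $y_th_t(x_t)\le0$, and $w_t=0$ otherwise.
> 3. Update $h_{t+1}\leftarrow\mathrm{WL}(h_t,(x_t,y_t),w_t)$.

Here is the whole analysis. When the run ends, WL has been run on one particular sequence of examples and weights in $[0,1]$, and has produced $h_1,\ldots,h_T$. By the choice of weights, every term of
$$\sum_{t=1}^T w_ty_th_t(x_t)$$
is at most $0$. If $|w|\ge c/\gamma^2$, then Assumption 1 would make this sum at least $2\gamma|w|>0$. Hence $|w|<c/\gamma^2$. Every mistake has weight $1$, so there are fewer than $c/\gamma^2$ mistakes. $\square$

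We have proved the following.

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses one copy of the weak learner and makes fewer than $c/\gamma^2$ mistakes. In particular, its error rate is less than $\delta$ whenever $T\ge c/(\delta\gamma^2)$.*

This contains Theorem 1 of Chen et al. (2012), which has the same hypotheses and allows $\mathcal{O}(1/(\delta\gamma^2))$ copies and error rate $\mathcal{O}(\delta)$. As there, the hypothesis class is arbitrary and WL is a black box. Combining it with Lemma 1 recovers their corollary for linear hypotheses, where Algorithm 1 becomes a Perceptron with projection.

**Corollary 1.** *Under the hypotheses of Lemma 1, there is an online algorithm whose error rate is less than $\delta$ whenever $T\ge c/(\delta\gamma^2)$.*

### 4.2. Many Weak Learners

We now add a requirement that the theorem does not impose: the weight sent to a copy at step $t$ must be computed without that copy's prediction at step $t$. We replace the copy's own margin by the total margin of the other copies. As in MadaBoost (Domingo & Watanabe, 2000) and SmoothBoost, margins are turned into weights by a capped exponential,
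$$\phi(s)=\min\{1,\;e^{\gamma(1-s)/3}\}.$$
Training each component against all the others is reminiscent of backfitting in additive regression (Buja et al., 1989).

**Algorithm 2** Leave-One-Out Boosting
> **Input:** a stream of examples, the parameter $\gamma$, $N$ copies of WL
>
> **for** $t=1$ **to** $T$ **do**
> 1. Predict $H_t(x_t)=\mathrm{sign}\big(\sum_i h_t^{(i)}(x_t)\big)$ and receive $y_t$.
> 2. For each $i$, set $w_t^{(i)}=\phi\big(\sum_{j\ne i}y_th_t^{(j)}(x_t)\big)$.
> 3. For each $i$, update $h_{t+1}^{(i)}\leftarrow\mathrm{WL}\big(h_t^{(i)},(x_t,y_t),w_t^{(i)}\big)$.

Write
$$m_t^{(i)}=y_th_t^{(i)}(x_t),\qquad s_t=\sum_{i=1}^N m_t^{(i)},\qquad g_t=\sum_{i=1}^N w_t^{(i)}\big(m_t^{(i)}-2\gamma\big),$$
so that $w_t^{(i)}=\phi(s_t-m_t^{(i)})$. Let $M=|\{t:s_t\le0\}|$, which is at least the number of mistakes, and put
$$\varepsilon=\frac{e^{-\gamma^2N/3}}{\gamma^2N}.$$
As is usual in boosting (Freund, 1995; Servedio, 2003), we bound $\sum_t g_t$ from above one example at a time, and from below one learner at a time.

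If $s_t\le0$, then $s_t-m_t^{(i)}\le1$ for every $i$. All the weights at step $t$ therefore equal $1$, and
$$g_t=s_t-2\gamma N\le-2\gamma N.\tag{2}$$

Next consider an arbitrary step. The function $\ln\phi$ is $(\gamma/3)$-Lipschitz and $|m_t^{(i)}|\le1$, so
$$\big|w_t^{(i)}-\phi(s_t)\big|\le(e^{\gamma/3}-1)\,\phi(s_t)\le\tfrac\gamma2\,\phi(s_t).$$
Since $|m_t^{(i)}-2\gamma|\le2$, replacing $w_t^{(i)}$ by $\phi(s_t)$ changes each term of $g_t$ by at most $\gamma\phi(s_t)$. Hence $g_t\le\phi(s_t)\,u$, where $u=s_t-\gamma N$. If $u\le 0$, then $g_t\le0$. If $u>0$, then $ue^{-\gamma u/3}\le3/(e\gamma)$ gives
$$g_t\le e^{\gamma/3}\,e^{-\gamma^2N/3}\,ue^{-\gamma u/3}\le\frac2\gamma\,e^{-\gamma^2N/3}=2\gamma N\varepsilon.$$
So $g_t\le2\gamma N\varepsilon$ at every step. Together with (2), this yields
$$\sum_{i=1}^N\sum_{t=1}^T w_t^{(i)}\big(m_t^{(i)}-2\gamma\big)=\sum_{t=1}^Tg_t\le2\gamma N(\varepsilon T-M).\tag{3}$$

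Finally, suppose $M\ge c/\gamma^2$. Every copy has received weight $1$ at least $M$ times, so its weights satisfy (1). By Assumption 1, each inner sum on the left of (3) is nonnegative, and thus $M\le\varepsilon T$. $\square$

Since $\varepsilon\le\delta$ when $\gamma^2N\ge1+3\ln(1/\delta)$, we obtain the following.

**Theorem 2.** *Under Assumption 1, Algorithm 2 makes at most $\max\{c/\gamma^2,\ \varepsilon T\}$ mistakes. With $N=\lceil(1+3\ln(1/\delta))/\gamma^2\rceil$ copies, its error rate is at most $\delta$ whenever $T\ge c/(\delta\gamma^2)$.*

As $1+3\ln(1/\delta)\le3/\delta$, this also contains the theorem of Chen et al.

The same proof covers randomized learners that can fail. Call an adversary *adaptive* if it chooses $(x_t,y_t,w_t)$ from its own randomness and the learner's predictions before step $t$. Run Algorithm 2 with independent random bits for the copies, on a stream in which each example may depend on earlier steps. From the viewpoint of copy $i$, the stream, the booster and the other copies together form an adaptive adversary, because $w_t^{(i)}$ does not use $h_t^{(i)}$. Moreover, (3) holds on every run. A union bound over the copies now gives part (a) below. In part (b), the same union bound makes the left side of (3) at least $-2SN$, whence $M\le\varepsilon T+S/\gamma$.

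**Corollary 2.** *Run Algorithm 2 with independent copies of a randomized learner.*

*(a) Suppose that, against every adaptive adversary, the probability that (1) holds and the advantage is below $2\gamma$ is at most $\rho$. Then the bounds of Theorem 2 hold with probability at least $1-N\rho$.*

*(b) Suppose instead that, against every adaptive adversary with weights in $[0,1]$, we have $\sum_tw_ty_th_t(x_t)\ge2\gamma|w|-2S$ with probability at least $1-\rho$. Then, with probability at least $1-N\rho$, there are at most $\varepsilon T+S/\gamma$ mistakes.*

For binary predictions, the hypothesis of (b) is the importance-weighted weak learning condition of Beygelzimer et al. (2015, Section 2.1), with excess loss $S$. They show that $\Omega(\log(1/\delta)/\gamma^2)$ copies are necessary in their model. This is consistent with Theorem 1, since their guarantee does not cover weights chosen after seeing the current prediction. We make no claim about randomized learners that succeed with high probability only on weights fixed in advance.

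## 5. Comparison with Earlier Proofs

Section 4.1 applies the weak learning assumption once and uses nothing else. For comparison, we list what the earlier arguments require.

1. **Online SmoothBoost** (Chen et al., 2012) needs two lemmas adapted from Servedio (2003) to show that some prefix of the ensemble is accurate. It then needs a regret bound to compete with that unknown prefix. The expert-advice version obtains expected error rate $\delta+2\sqrt{(\ln N)/T}$. Theorems 1 and 2 have no such additional term.

2. **Online BBM** (Beygelzimer et al., 2015) telescopes a sequence of binomial potentials, and uses a tail bound and an estimate of the largest binomial probability. It makes at most $e^{-\gamma^2N/2}T+\tilde{\mathcal O}(\sqrt N(S+1/\gamma))$ mistakes, and it also handles learners that do not accept weights. Assumption 1 by itself gives only $S=\mathcal O(1/\gamma^2)$, so a direct application of this bound asks for $T$ of order at least $1/(\delta\gamma^3)$.

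3. **Boosting via regret minimization** (Brukhim et al., 2020) runs an online convex optimizer across the copies on each example. The analysis rests on the regret bound of that optimizer and on a randomized vote. It extends to the agnostic setting, which we do not treat.

4. **The Defensive Booster** (Noarov & Roth, 2026) combines one second-order regret oracle with two scalar gradient routines and a root-finding rule, and thereby also obtains a Brier score guarantee. Boosting with one learner, and reading the mistakes as a smooth weighting, both appear there. Section 4.1 shows that the theorem of Chen et al. needs neither the stronger oracle nor these additional components.

## 6. Conclusion

The online boosting theorem of Chen et al. follows by applying its weak learning assumption to the learner's own mistakes. If a learner may not be weighted by its own current prediction, the votes of the other copies can take its place. One inequality per example then gives the theorem again, with the same order of copies as Online BBM.
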